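# SUPERLINEAR CONVERGENCE OF A MINIMAX METHOD WITHOUT REGULAR MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han studied a minimax method whose steps come from quadratic programs with Powell's damped BFGS matrices. His theorem on its R-superlinear convergence requires the multipliers to converge to a regular one, and he asked whether regularity is needed. We consider runs that converge with unit steps and along which the Hessians of the Lagrangian are uniformly positive definite on the span of the tangent cone. We prove that the rate is R-superlinear if these restricted Hessians vary slowly on average and the matrices grow more slowly than every negative power of the step length. Regularity, strict complementarity and convergence of the multipliers are not required. Two examples show that, for twice continuously differentiable functions, neither the condition on the variation nor the one on the growth can be omitted.

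## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\ \psi(x),\qquad \psi(x)=\max_{i=1,\dots,m} f_i(x), \tag{1.1}$$

in which each $f_i$ is twice continuously differentiable. Han [8] solves it by a sequence of quadratic programs whose matrices $B_k$ are updated by Powell's scheme [11]. His main result, Theorem 4.3 of [8], asserts an R-superlinear rate for a run with unit steps. It assumes that the points and multipliers converge, that a strong second order condition holds, and that the limiting multiplier is *regular*. The last condition means that the gradients carrying positive weight are affinely independent. It is used to reduce the problem to Powell's analysis, and its removal is left open in [8].

Later work on degenerate problems has taken two directions. Fernández, Izmailov and Solodov [5] and Sarabi [13] characterize primal superlinear convergence, for possibly nonunique multipliers, by a Dennis–Moré condition. They do not establish that condition for Powell's matrices. Wright [15,16] and Fernández [4] obtain fast convergence by changing the subproblem or its solution. The BFGS theorems for reduced Hessian methods [3] assume independent constraint gradients. The recent minimax theorem of Abbasov [1] assumes strong convexity, regularity and strict complementarity.

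We leave the method unchanged. For a convergent run with unit steps, whose Lagrangian Hessians are uniformly positive definite on the span of the tangent cone, we prove

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le C\sqrt{\gamma+\nu}.$$

Here $\gamma$ is the exponent with which $\|B_k\|$ grows as a power of the reciprocal step length, and $\nu$ is the average change of the restricted Hessian per iteration. Bounded matrices give $\gamma=0$. Convergent multipliers give $\nu=0$, whatever their limit may be.

This answers Han's question for his two R-superlinear theorems. When $\gamma=0$, regularity can be removed from his Theorem 4.3. It cannot be removed from his Theorem 4.6, which does not assume convergence of the multipliers. The statement of his Theorem 4.3 places no condition on the matrices, although they are treated as bounded in the proof of his Lemma 4.5. We show that a condition is indispensable: without one, that theorem fails even at a regular multiplier. Our result also extends to constrained problems, with no constraint qualification.

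Several ingredients come from earlier work. Separating nearly tangential steps from the others goes back to Powell [11] and is basic to reduced Hessian methods [3,10]. Potential functions for BFGS are due to Byrd and Nocedal [2], and Rodomanov and Nesterov [12] obtain rates by averaging their decrements. Our potential is the S-divergence studied by Sra [14]. Its decrease under an undamped update is related to Fletcher's monotonicity theorem for eigenvalues [6]. We combine a quantitative form of this decrease, valid for damped updates, with an inequality between successive quadratic programs. This makes it unnecessary to identify an active set.

Section 2 collects the optimality conditions and Section 3 recalls the method. The rate is proved in Section 4, and Section 5 contains the examples.

We write $f=(f_1,\dots,f_m)^T$, and $f'(x)$ is the matrix with columns $f_i'(x)$. Primes on $L(x,v)=v^Tf(x)$ denote derivatives in $x$. Norms are Euclidean, except that $\|d\|_A=(d^TAd)^{1/2}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

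## 2. Optimality Conditions

Let $\Sigma$ be the unit simplex in $R^m$, and put

$$I(x)=\{i: f_i(x)=\psi(x)\},\qquad J(v)=\{i:v_i>0\}.$$

The set of Lagrange multipliers at $x^*$ is

$$\Lambda=\{v\in\Sigma:\ f'(x^*)v=0,\ J(v)\subset I(x^*)\},$$

and $x^*$ is stationary if $\Lambda$ is nonempty. Strict complementarity for $v\in\Lambda$ means $J(v)=I(x^*)$. The tangent cone at a stationary point is

$$T=\{d:\ f_i'(x^*)^Td\le0\ \text{ for all } i\in I(x^*)\}.$$

The second order condition in Theorem 4.3 of [8] is that $L''(x^*,v^*)$ be positive definite on

$$\Omega(x^*,v^*)=\{d:\ f_i'(x^*)^Td=0\ \text{ for all } i\in J(v^*)\}.$$

We shall need definiteness only on the span of $T$. The next lemma shows that this is a weaker requirement.

**Lemma 2.1** Let $x^*$ be stationary. Then $\operatorname{span}T\subset\Omega(x^*,v)$ for every $v\in\Lambda$. Moreover, there is a constant $c$ such that, for all $d$,

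$$\operatorname{dist}(d,T)\le c\max_{i\in I(x^*)}\max\{f_i'(x^*)^Td,\,0\}. \tag{2.1}$$

*Proof:* For $d\in T$ the numbers $v_if_i'(x^*)^Td$ are nonpositive and sum to zero, so they all vanish. This is Lemma 2.4 of [8]. Inequality (2.1) is Hoffman's error bound [9] for the linear system defining $T$. ■

The inclusion can be strict. For $\psi(x)=\max\{x,-x,-x^2\}$ and $v=(0,0,1)^T$ we have $T=\{0\}$ and $\Omega(0,v)=R$.

## 3. The Method

Given $x_k$ and a symmetric positive definite matrix $B_k$, the method solves

$$\min_{(d,\delta)}\ \delta+\tfrac12d^TB_kd\quad\text{s.t.}\quad f_i(x_k)+f_i'(x_k)^Td\le\delta,\quad i=1,\dots,m. \tag{3.1}$$

It takes any multiplier of (3.1) as $v_{k+1}$. The line search of [7,8] accepts the full step $d$ when

$$\psi(x_k+d)\le\psi(x_k)-\omega\,d^TB_kd, \tag{3.2}$$

where $0<\omega<\frac12$. As in [8], we study infinite runs in which full steps are eventually taken. Thus $s_k=x_{k+1}-x_k\ne0$ solves (3.1). Condition (3.2) is not used in our proofs, but it holds in our examples.

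Put $\ell_k=f(x_k)+f'(x_k)^Ts_k$. The optimality conditions of (3.1) are

$$B_ks_k+f'(x_k)v_{k+1}=0,\qquad v_{k+1}\ \text{maximizes } v^T\ell_k\text{ over }\Sigma. \tag{3.3}$$

The update uses $y_k=L'(x_{k+1},v_{k+1})-L'(x_k,v_{k+1})$. We omit the subscript $k$ and write $\bar B$ for $B_{k+1}$. Let $\theta=1$ if $s^Ty\ge0.2\,s^TBs$, and let $\theta=0.8\,s^TBs/(s^TBs-s^Ty)$ otherwise. Then

$$z=\theta y+(1-\theta)Bs,\qquad \bar B=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz}. \tag{3.4}$$

We have $s^Tz=\max\{s^Ty,\ 0.2\,s^TBs\}$ and $\bar Bs=z$. The matrix $\bar B$ is positive definite, and

$$\frac{\det\bar B}{\det B}=\frac{s^Tz}{s^TBs}\ge\frac15,\qquad \frac{zz^T}{s^Tz}\preceq\bar B\preceq B+\frac{zz^T}{s^Tz}. \tag{3.5}$$

## 4. Rate of Convergence

Throughout this section $x_k$ converges to a stationary point $x^*$, and full steps are eventually taken. Statements about $k$ refer to sufficiently large $k$.

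Fix a subspace $V$ containing $T$. Let $P$ be the orthogonal projector onto $V$, and let $Q=I-P$. Put

$$H_k=L''(x^*,v_{k+1}),\qquad \nu_k=\|P(H_{k+1}-H_k)P\|,\qquad q_k=\log(1/\|s_k\|).$$

Note that $q_k\to\infty$. Our second order assumption is that, for some $\mu>0$,

$$d^TH_kd\ge\mu\|d\|^2\qquad\text{for all } d\in V\text{ and all large }k. \tag{4.1}$$

**Definition:** The *growth exponent* and the *mean variation* of the run are

$$\gamma=\limsup_{k\to\infty}\frac{\log\max\{1,\|B_k\|\}}{q_k},\qquad \nu=\limsup_{k\to\infty}\frac1k\sum_{j<k}\nu_j .$$

We shall also use the residual $w_k=y_k-B_ks_k$. By (3.3) it equals $f'(x_{k+1})v_{k+1}$. Since $\Sigma$ is bounded,

$$y_k=H_ks_k+o(\|s_k\|). \tag{4.2}$$

The first lemma compares two successive quadratic programs.

**Lemma 4.1** We have

$$s_{k+1}^TB_{k+1}s_{k+1}\le-w_k^Ts_{k+1}+\tfrac12s_k^T(H_{k+1}-H_k)s_k+o(\|s_k\|^2).$$

*Proof:* Let $r_k=f(x_{k+1})-\ell_k$. Then $f'(x_{k+1})^Ts_{k+1}=\ell_{k+1}-\ell_k-r_k$, and (3.3) gives

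$$s_{k+1}^TB_{k+1}s_{k+1}+w_k^Ts_{k+1}=-(v_{k+2}-v_{k+1})^T(\ell_{k+1}-\ell_k-r_k).$$

The maximizing property in (3.3), used at $k$ and at $k+1$, shows that $(v_{k+2}-v_{k+1})^T(\ell_{k+1}-\ell_k)\ge0$. The right side is therefore at most $(v_{k+2}-v_{k+1})^Tr_k$. The $i$-th component of $r_k$ is $\frac12s_k^Tf_i''(x^*)s_k+o(\|s_k\|^2)$, and the result follows. ■

The second lemma shows that the iterates lie close to $x^*+V$.

**Lemma 4.2** Suppose that $\|B_k\|\le\|s_k\|^{-\lambda}$ for large $k$, where $0<\lambda<\frac14$. Then every cluster point of $\{v_k\}$ lies in $\Lambda$. If (4.1) also holds, then

$$\|Q(x_{k+1}-x^*)\|=O(\|s_k\|^{2-2\lambda}).$$

*Proof:* We have $B_ks_k\to0$ and $\ell_k\to f(x^*)$. By (3.3), $f'(x^*)v_{k+1}\to0$ and eventually $J(v_{k+1})\subset I(x^*)$. This proves the first assertion.

For the second, normalize so that $x^*=0$ and $\psi(x^*)=0$. Write $x,v,s,w$ for $x_{k+1},v_{k+1},s_k,w_k$. When $k$ is large, the set $J(v)$ occurs infinitely often in the run. Hence there is a cluster point $\bar v\in\Lambda$ with $J(\bar v)\subset J(v)$. The matrix $\bar H=L''(0,\bar v)$ satisfies the inequality in (4.1).

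Both $v$ and $\bar v$ maximize the linear function in (3.3), and $\ell_k=f(x)+O(\|s\|^2)$. Thus $\psi(x)$, $L(x,v)$ and $L(x,\bar v)$ differ by $O(\|s\|^2)$. Also,

$$L(x,\bar v)=\tfrac12x^T\bar Hx+o(\|x\|^2).$$

For $i\in I(0)$ it follows that

$$f_i'(0)^Tx\le\psi(x)+O(\|x\|^2)=O(\|x\|^2+\|s\|^2).$$

By (2.1),

$$\|Qx\|\le\operatorname{dist}(x,T)=O(\|x\|^2+\|s\|^2). \tag{4.3}$$

Next, expansion about $x$ gives

$$0=L(0,v)=L(x,v)-w^Tx+\tfrac12x^TH_kx+o(\|x\|^2).$$

Using (4.1) and (4.3), we obtain

$$w^Tx=\tfrac12x^T(H_k+\bar H)x+o(\|x\|^2)+O(\|s\|^2)\ge\tfrac12\mu\|x\|^2-O(\|s\|^2).$$

Hence $\|x\|=O(\|w\|+\|s\|)=O(\|s\|^{1-\lambda})$. Substitution in (4.3) finishes the proof. ■

For positive definite $A$ and $B$ define

$$\Phi(A,B)=\log\frac{\det(A+B)^2}{4^n\det A\,\det B}.$$

This is the sum of $\log\big((1+a)^2/(4a)\big)$ over the eigenvalues $a$ of $A^{-1}B$, so it is nonnegative.

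**Lemma 4.3** Let $A$ and $B$ be positive definite, and let $\bar B$ be given by (3.4).

(1) If $e^{-\eta}A\preceq A'\preceq e^\eta A$, then $\Phi(A',B)\le\Phi(A,B)+3n\eta$.

(2) For any $y$, we have $\Phi(A,\bar B)\le\Phi(A,B)+\log5+2\log(1+\|A^{-1}\|\,\|\bar B\|)$.

(3) If $y=As$, then $\Delta=\Phi(A,B)-\Phi(A,\bar B)$ is nonnegative, and

$$\|s\|_{A+B}^2\le4e^{\Delta}s^TBs,\qquad \|y-Bs\|^2_{(A+\bar B)^{-1}}\le9\Delta e^{\Delta/2}\|s\|^2_{A+B}. \tag{4.4}$$

*Proof:* Part (1) follows from monotonicity of the determinant. Part (2) follows from (3.5), because

$$\frac{\det(A+\bar B)}{\det(A+B)}\le1+\|A^{-1}\|\frac{\|z\|^2}{s^Tz}\le1+\|A^{-1}\|\,\|\bar B\|.$$

For (3), a linear change of variables and a scaling of $s$ allow us to take $A=I$, $y=s$ and $\|s\|=1$. Put

$$b=Bs,\quad\beta=s^Tb,\quad\phi=1-\theta,\quad\zeta=s^Tz=\theta+\phi\beta=\max\{1,\beta/5\}.$$

Let $E=(I+B)^{-1}$ and $p=s^TEb$. Then $s^TEs=1-p$ and $b^TEb=\beta-p$. Jensen's inequality gives $0<p\le\beta/(1+\beta)$.

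Let $D=\det(I+\bar B)/\det(I+B)$. The determinant formula for a rank two change yields

$$\beta\zeta D=p(\zeta+z^TEz)+(b^TEz)^2=p\theta(1+\theta+3\phi\beta)+\phi^2\beta^2.$$

The last expression increases with $p$. At $p=\beta/(1+\beta)$ it equals $\beta\zeta(1+\zeta)/(1+\beta)$. Consequently

$$e^{-\Delta}=\frac{D^2\beta}{\zeta}\le\frac{\beta(1+\zeta)^2}{\zeta(1+\beta)^2}. \tag{4.5}$$

If $\beta\le5$, the right side is $4\beta/(1+\beta)^2\le1$. If $\beta>5$, it is $(5+\beta)^2/\big(5(1+\beta)^2\big)\le5/9$. In both cases $\Delta\ge0$ and $1+\beta\le4e^\Delta\beta$. This is the first inequality in (4.4).

Now let $w=s-b$, so that $w^TEw=1+\beta-4p$. If $\beta\le5$, then $D=2p/\beta$ and

$$e^{-\Delta}=4p^2/\beta\le4p/(1+\beta).$$

Hence $w^TEw\le(1+\beta)(1-e^{-\Delta})$. If $\beta>5$, then $\Delta\ge\log(9/5)>\frac12$. In both cases

$$w^TEw\le2\Delta(1+\beta). \tag{4.6}$$

It remains to replace $E$ by $(I+\bar B)^{-1}$. By convexity, $z^TEz\le\theta+\phi\beta=\zeta$. Thus (3.5) shows that the eigenvalues of $E^{1/2}(I+\bar B)E^{1/2}$ are at most $2$, and that at most one of them exceeds $1$. Their product is $D$, so the smallest is at least $D/2$. The equality in (4.5) gives $D\ge e^{-\Delta/2}/\sqrt5$. Therefore

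$$(I+\bar B)^{-1}\preceq2\sqrt5\,e^{\Delta/2}E.$$

Together with (4.6) and $4\sqrt5<9$, this proves the second inequality in (4.4). ■

We can now state the main theorem.

**Theorem 4.4** Let the method converge to a stationary point $x^*$, with full steps from some iteration on. Let (4.1) hold on a subspace $V\supset T$, and let $M\ge\mu$ be a bound for the norms $\|f_i''(x^*)\|$. Then

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le C\sqrt{\gamma+\nu}, \tag{4.7}$$

where $C$ depends only on $n$, $\mu$ and $M$. If $V=R^n$, then (4.7) holds with $\gamma$ replaced by zero.

*Proof:* The letters $C$ and $C_1$ denote constants depending only on $n,\mu,M$. Terms $O(1)$ and the meaning of "large $k$" may depend on the run and on the parameter $\lambda$ below.

We shall specify a number $\lambda_0\le1/32$ depending only on $n,\mu,M$. The left side of (4.7) is at most one, so we may assume $\gamma+\nu<\lambda_0$. Fix $\lambda$ with $\gamma+\nu<\lambda<\lambda_0$. For large $k$,

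$$\|B_k\|\le e^{\lambda q_k},\qquad \sum_{j<k}\nu_j\le\lambda k.$$

*Step 1: reference matrices.* Call $k$ a *jump* if $q_k\ge\frac32q_{k-1}$, and *ordinary* otherwise. At an ordinary index $\|s_{k-1}\|<\|s_k\|^{2/3}$. Lemma 4.2 then gives

$$\|Qs_k\|=O(\|s_k\|^{2-2\lambda}+\|s_{k-1}\|^{2-2\lambda})=o(\|s_k\|). \tag{4.8}$$

Put $\rho=4M^2/(\mu\lambda^2)$ and $\hat A_k=PH_kP+\rho Q$, so that $\hat A_k\succeq\mu I$. At an ordinary index, (4.2) and (4.8) give $y_k-\hat A_ks_k=QH_kPs_k+o(\|s_k\|)$. Hence

$$\|y_k-\hat A_ks_k\|_{\hat A_k^{-1}}\le\big(M\rho^{-1/2}+o(1)\big)\|s_k\|\le\lambda\|s_k\|_{\hat A_k}.$$

Any vector $a\ne0$ can be mapped to any vector $a'$ by a symmetric matrix of norm $\|a'\|/\|a\|$, namely a multiple of a reflection or of the identity. Apply this to $a=\hat A_k^{1/2}s_k$ and $a'=\hat A_k^{-1/2}(y_k-\hat A_ks_k)$. We obtain a symmetric matrix $A_k$ with

$$A_ks_k=y_k,\qquad(1-\lambda)\hat A_k\preceq A_k\preceq(1+\lambda)\hat A_k.$$

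At a jump let $A_k=\hat A_k$. For every large $k$ we then have $A_k\succeq\frac12\mu I$ and

$$e^{-\eta_k}A_k\preceq A_{k+1}\preceq e^{\eta_k}A_k,\qquad\eta_k=4\lambda+\nu_k/\mu\le C. \tag{4.9}$$

*Step 2: the total decrease of the potential.* Let $\Phi_k=\Phi(A_k,B_k)$. Put $\Delta_k=\Phi_k-\Phi(A_k,B_{k+1})$ at an ordinary index, and $\Delta_k=0$ at a jump. By Lemma 4.3, $0\le\Delta_k\le\Phi_k$ and

$$\Phi_{k+1}\le\Phi_k-\Delta_k+3n\eta_k+\begin{cases}3\lambda q_{k+1}&\text{if $k$ is a jump,}\\0&\text{otherwise.}\end{cases}$$

Fix a large $k_0$. For $K>k_0$, let $S$ be the sum of $q_k$ over the jumps in $[k_0,K]$. If $k<K$ is a jump, then either $q_{k+1}<\frac32q_k$, or $q_{k+1}$ is itself a term of $S$. These numbers $q_{k+1}$ therefore sum to at most $\frac52S$.

Sum the last display over $k_0\le k<K$ and use $\Delta_K\le\Phi_K$. With $a_k=\Delta_k+\nu_k+\lambda$, the result is

$$\sum_{k=k_0}^Ka_k\le C_1\lambda(K+S)+O(1). \tag{4.10}$$

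We take $C_1\ge2$ and set $\lambda_0=1/(16C_1)$.

*Step 3: successive steps.* Let $N_k=\|s_k\|_{A_k+B_k}$. For large $k$,

$$\sqrt{\mu/2}\,\|s_k\|\le N_k\le e^{\lambda q_k}\|s_k\|.$$

If $k+1$ is a jump, then $q_k\le\frac23q_{k+1}$, and so

$$\log\frac{N_{k+1}}{N_k}\le-\big(\tfrac13-\lambda\big)q_{k+1}+C\le-\tfrac14q_{k+1}. \tag{4.11}$$

Suppose next that $k+1$ is ordinary. Let $W_k=\|w_k\|_{(A_{k+1}+B_{k+1})^{-1}}$. Let $\chi_k$ be the positive part of the sum of the last two terms in Lemma 4.1. That lemma and the first inequality in (4.4) give

$$N_{k+1}^2\le4e^{\Delta_{k+1}}(W_kN_{k+1}+\chi_k).$$

Hence $N_{k+1}\le4e^{\Delta_{k+1}}(W_k+\sqrt{\chi_k})$.

If $k$ is a jump, we use $W_k\le Ce^{\lambda q_k}\|s_k\|$ and $\chi_k\le C\|s_k\|^2$ to obtain

$$\log\frac{N_{k+1}}{N_k}\le C+\Delta_{k+1}+\lambda q_k. \tag{4.12}$$

If $k$ is ordinary, then (4.4) and (4.9) give $W_k^2\le C\Delta_ke^{\Delta_k/2}N_k^2$. Also, (4.8) gives $\chi_k\le(\nu_k+\lambda)\|s_k\|^2$. Thus

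$$\log\frac{N_{k+1}}{N_k}\le C+\Delta_{k+1}+\tfrac14\Delta_k+\tfrac12\log a_k. \tag{4.13}$$

*Step 4: summation.* Put $\tau=16C_1\lambda<1$. In (4.13) use $\log a_k\le\log\tau+a_k/\tau$. Let $j_K$ be the number of jumps in $[k_0,K]$. Then (4.13) applies to at least $K-k_0-2j_K$ of the indices $k_0\le k<K$. Adding (4.11)–(4.13), we find

$$\log N_K\le O(1)+CK+\tfrac12K\log\tau+j_K\log\tfrac1\tau+\Big(\tfrac54+\tfrac1{2\tau}\Big)\sum_{k=k_0}^Ka_k+\lambda S-\tfrac14S.$$

Since $q_k\to\infty$, we may choose $k_0$ so that $j_K\log(1/\tau)\le S/32$. By (4.10), the term containing the $a_k$ is at most $\frac7{64}(K+S)+O(1)$. The coefficient of $S$ is therefore at most

$$\tfrac1{32}+\tfrac7{64}+\tfrac1{32}-\tfrac14<0.$$

It follows that $\limsup\|s_K\|^{1/K}\le C\sqrt\lambda$.

If $C\sqrt\lambda<1$, the same bound holds for $\|x_K-x^*\|\le\sum_{k\ge K}\|s_k\|$. If $C\sqrt\lambda\ge1$, that bound is trivial. Letting $\lambda$ decrease to $\gamma+\nu$ proves (4.7).

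Finally, let $V=R^n$. Then $Q=0$, so (4.8) holds at every index, and we may call all indices ordinary. The bound on $\|B_k\|$ was used only for (4.8) and in connection with jumps. The proof therefore works for every $\lambda$ with $\nu<\lambda<\lambda_0$. ■

Case (1) of the next theorem is Han's theorem with regularity removed and with a weaker second order condition.

**Theorem 4.5** Let the method converge to a stationary point $x^*$, with full steps from some iteration on. Suppose that $\gamma=0$, as is the case when $\{B_k\}$ is bounded. Then $\{x_k\}$ converges R-superlinearly under any one of the following conditions:

(1) $v_k\to v^*$, and $L''(x^*,v^*)$ is positive definite on $\operatorname{span}T$;

(2) $v_{k+1}-v_k\to0$, and $L''(x^*,v)$ is positive definite on $\operatorname{span}T$ for each cluster point $v$ of $\{v_k\}$;

(3) the matrices $L''(x^*,v)$, $v\in\Lambda$, all restrict to the same positive definite form on $\operatorname{span}T$.

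In (1) and (2), the assumption $\gamma=0$ may be dropped if the Hessians concerned are positive definite on $R^n$.

*Proof:* Take $V=\operatorname{span}T$, or $V=R^n$ for the last assertion. In cases (1) and (2), compactness gives (4.1), and $\nu_k\to0$. In case (3), the first assertion of Lemma 4.2 shows that $PH_kP$ converges to the common restriction. So again (4.1) holds and $\nu_k\to0$. Now apply Theorem 4.4. ■

We next add twice continuously differentiable constraints $g_j(x)\le0$, $j=1,\dots,r$. An equation is written as two inequalities. The linearized constraints are appended to (3.1), with multipliers $u_{k+1}$, and $y_k$ is formed from the Lagrangian $v^Tf+u^Tg$. For $m=1$ this is Powell's method for nonlinear programming.

**Theorem 4.6** Let $(x_k,v_k,u_k)$ converge to a Kuhn–Tucker triple of the constrained problem, with full steps from some iteration on and with $\gamma=0$. Suppose that the Hessian of the Lagrangian at this triple is positive definite on the span of

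$$\{d:\ f_i'(x^*)^Td\le0\ \text{ for } i\in I(x^*),\quad g_j'(x^*)^Td\le0\ \text{ whenever } g_j(x^*)=0\}.$$

Then $\{x_k\}$ converges R-superlinearly.

*Proof:* Choose $\pi>\sup_k\sum_{j=1}^ru_{k,j}$. Put $g_0=0$ and $u_{k,0}=\pi-\sum_{j=1}^ru_{k,j}$. Consider problem (1.1) with the functions $f_i+\pi g_j$, where $1\le i\le m$ and $0\le j\le r$. Give them the weights $v_{k,i}u_{k,j}/\pi$.

These weights reproduce the constrained Lagrangian. They satisfy (3.3), by feasibility and complementarity in the constrained quadratic program. Hence the given run is also a run for the new problem, and its weights converge to a multiplier of that problem.

For some $i$, the limiting weight of the pair $(i,0)$ is positive. By Lemma 2.1, $f_i'(x^*)^Td=0$ on the tangent cone of the new problem. That cone is therefore the one displayed above, and Theorem 4.5(1) applies. ■

## 5. Two Examples

Wright [15,16] has discussed the harm that changing multipliers can do when exact Hessians are used. The first example shows a similar effect for the present method, so that $\nu$ cannot be omitted from (4.7).

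**Theorem 5.1** There are three strictly convex quadratics on $R^2$ and a run with $\|x_k-x^*\|^{1/k}\to1/4$. Every full step satisfies (3.2), the matrices $B_k$ are periodic, and each $v_{k+1}$ is a regular multiplier of $x^*$.

*Proof:* Let $f_i(x)=\frac12x^TG_ix$, where

$$G_1=\begin{bmatrix}15&8\\8&32\end{bmatrix},\quad G_2=\begin{bmatrix}31&7\\7&15\end{bmatrix},\quad G_3=\begin{bmatrix}32&24\\24&31\end{bmatrix}.$$

Then $x^*=0$ and $\Lambda=\Sigma$. Put

$$U=\begin{bmatrix}0&-1\\1&1\end{bmatrix},\qquad x_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad B_0=\frac1{13}\begin{bmatrix}240&180\\180&304\end{bmatrix}.$$

We have $U^3=-I$ and $U^TG_{i+1}U=G_i$, with indices taken modulo three.

For $s_0=(-1,\frac14)^T$ we find $B_0s_0=-G_1x_0$ and $\ell_0=(-\frac{11}2,-\frac{55}4,-10)^T$. Thus (3.3) holds with $v_1=(1,0,0)^T$, and with no other multiplier. Further, $y_0=(-13,0)^T$ and $s_0^Ty_0=s_0^TB_0s_0=13$. Hence

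$$x_1=\tfrac14Ux_0,\qquad B_1=\frac1{13}\begin{bmatrix}184&60\\60&240\end{bmatrix},\qquad U^TB_1U=B_0.$$

The function $\psi$ falls from $16$ to $1$, so (3.2) holds.

The method is invariant under linear changes of variables, and the functions are homogeneous. The same calculation therefore repeats. We get $x_k=4^{-k}U^kx_0$ and $(U^k)^TB_kU^k=B_0$, while the multipliers cycle through the vertices of $\Sigma$. Each vertex is regular. ■

In this example $v^*=(\frac13,\frac13,\frac13)^T$ is strictly complementary, and $L''(0,v^*)$ is positive definite. Regularity therefore cannot be deleted from Theorem 4.6 of [8]. Nor is it enough to choose a regular multiplier at every iteration.

The second example shows that $\gamma=0$ cannot be relaxed to $\gamma\le\gamma_0$ for any $\gamma_0>0$.

**Theorem 5.2** For every $\kappa\ge1$ there are two twice continuously differentiable functions on $R^2$ and a run with the following properties. The pairs $(x_k,v_k)$ converge to $(0,v^*)$. The multiplier $v^*$ is unique, regular and strictly complementary, and $L''(0,v^*)$ is positive definite on $\Omega(0,v^*)$. Every full step satisfies (3.2). Nevertheless,

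$$\gamma\le1/\kappa\qquad\text{and}\qquad\liminf_{k\to\infty}\|x_k\|^{1/k}\ge5^{-\kappa}.$$

*Proof:* Write $x=(t,u)$. For $j\ge j_0$, with $j_0$ large, put

$$\sigma_j=5^{-2^j-j},\qquad a_j=5^{-\kappa2^j+2j},\qquad \epsilon_j=\big((5^{2^j}-1)\sigma_j/3.2\big)^{1/2},\qquad h_j=\epsilon_ja_j.$$

Then $5^{-j}/4\le\epsilon_j^2\le5^{-j}$. Hence $h_j/a_j\to0$ and $a_{j+1}/h_j^2\le100\cdot5^{-j}$. Let

$$t_j=\sum_{i\ge j}h_i,\qquad u_j=\sum_{i\ge j}a_i,\qquad X_j=(t_j,u_j),\qquad Y_j=(t_j,u_{j+1}).$$

We have $\|X_j\|\sim a_j$, $\|Y_j\|\sim t_j\sim h_j$, and $t_{j+1}\le u_{j+1}=o(h_j^2)$.

*The functions.* Take a smooth function $\varphi$ equal to one on $\|x\|\le\frac13$ and to zero on $\|x\|\ge\frac12$. Put $\varphi_j(x)=\varphi((x-X_j)/a_j)$ and $\tilde\varphi_j(x)=\varphi((x-Y_j)/h_j)$. For large $j_0$ all their supports are disjoint and avoid the origin. Define

$$F=\tfrac12t^2-\sum_j(t-t_j)(t_j\varphi_j+t_{j+1}\tilde\varphi_j),\qquad c=u-\sum_ju_{j+1}(\varphi_j+\tilde\varphi_j).$$

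The $j$-th terms have $C^2$ norms $O(t_j/a_j+t_{j+1}/h_j+u_{j+1}/h_j^2)$, which tend to zero. Since the supports are disjoint, both series converge in $C^2$. Their sums vanish at the origin together with their first two derivatives.

Let $f_1=F+c$ and $f_2=F-c$. At the origin the unique multiplier is $v^*=(\frac12,\frac12)^T$. The subspace $\Omega(0,v^*)$ is the $t$-axis, and $L''(0,v^*)=\operatorname{diag}(1,0)$. This gives the stated properties of $v^*$.

Write the multipliers as $\frac12(1+\xi,1-\xi)^T$. Then (3.3) holds whenever

$$Bs+F'+\xi c'=0,\qquad c+c'^Ts=0,\qquad|\xi|<1.$$

At $X_j$ we have $F'=0$ and $c=a_j$. At the points

$$Z_j(p)=(t_{j+1}+p,\ u_{j+1}),\qquad\tfrac34h_j\le p\le h_j,$$

we have $F'=(p,0)^T$ and $c=0$. At all these points $c'=(0,1)^T$.

*The run.* We show that $2^j+2$ iterations lead from $X_j$ with matrix $\operatorname{diag}(1,\sigma_j)$ to $X_{j+1}$ with matrix $\operatorname{diag}(1,\sigma_{j+1})$. We call them stage $j$, and we start the run at stage $j_0$.

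The first step is $s=(0,-a_j)^T$, with $\xi=\sigma_ja_j$. It leads to $Y_j=Z_j(h_j)$. Here $y=(h_j,0)^T$ and $\theta=0.8$, so the new matrix is

$$\begin{bmatrix}5^{2^j}&-0.8\epsilon_j\\-0.8\epsilon_j&\sigma_j/5\end{bmatrix}.$$

Its determinant is $\sigma_j/5$.

Suppose now that the iterate is $Z_j(p)$, and that the first column of the matrix is $(R,b)^T$ with $R\ge5$ and $|b|\le1$. The step is $s=(-p/R,0)^T$, with $\xi=bp/R$ and $y=s$. The update replaces $R$ by $R/5$ and $b$ by $(1-\theta)b$, and it divides the determinant by five. When $R=5$ we have $\theta=1$.

There are $2^j$ such steps. They stay among the points $Z_j(p)$, because $\prod_{i\ge1}(1-5^{-i})\ge\frac34$. After them the matrix is

$$\operatorname{diag}(1,\,5^{-2^j-1}\sigma_j)=\operatorname{diag}(1,\sigma_{j+1}).$$

The last step is $s=(-p,0)^T$, with $\xi=0$. It reaches $X_{j+1}$ and leaves the matrix unchanged, since $y=s=Bs$. Along the run $\xi\to0$, so $v_k\to v^*$.

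*The line search and the rate.* The first step of a stage lowers $\psi$ by $a_j$, which is at least $s^TBs$. Each middle step lowers it by

$$p^2/R-p^2/(2R^2)\ge\tfrac12s^TBs.$$

The last step lowers it by at least $\frac12p^2-a_{j+1}=(\frac12-o(1))s^TBs$. Thus (3.2) holds when $j_0$ is large.

During stage $j$ we have $\|B_k\|\le5^{2^j}+2$ and $\|s_k\|\le a_j$. Hence $\gamma\le1/\kappa$. During the same stage $\|x_k\|\ge\frac34h_j$ and $k\ge2^j-2^{j_0}$. Hence $\liminf\|x_k\|^{1/k}\ge5^{-\kappa}$. ■

This run satisfies every stated hypothesis of Theorem 4.3 of [8], so that theorem needs a condition on the matrices. The Hessians in the example are continuous but not Lipschitz continuous, and we make no corresponding claim for smoother functions.

Convergence of the iterates and the eventual use of full steps remain hypotheses here, as they are in [8]. We also do not know whether positive definiteness on the cone $T$ could replace positive definiteness on its span in Theorem 4.5.
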